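\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{An Elementary Proof of False Discovery Control for Uncorrelated Screening in Multiple Two-sample $t$ Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many pairs of means are compared, a screening statistic computed from the same data can direct the search for differences. The uncorrelated screening (US) procedure of Liu (2014) uses such a statistic to form two families of hypotheses and runs the Benjamini--Hochberg method in each. Liu's main theorem says that the false discovery proportion (FDP) and the false discovery rate (FDR) are asymptotically controlled whenever the number of rejections diverges. We give a short, self-contained proof. It rests on one observation: for a test function whose logarithm is Lipschitz, each step of Lindeberg's replacement makes a small \emph{relative} error. No moderate deviation theorem, Gaussian coupling or empirical process result is invoked. The proof also weakens the sample size condition from $n\geq c(\log m)^{\zeta}$, $\zeta>5$, to $\log m=o(n^{1/3})$, and it needs no bound on the ratios of the sample sizes or of the variances.
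\end{abstract}

\section{Introduction}

Suppose that two populations are measured on the same $m$ features, and that we wish to test
\[
H_{i0}:\ \mu_{i,1}=\mu_{i,2}\quad\mbox{against}\quad H_{i1}:\ \mu_{i,1}\neq\mu_{i,2},\qquad 1\leq i\leq m.
\]
The usual approach feeds the p-values $p_i$ of two-sample $t$ statistics $T_i$ to the method of Benjamini and Hochberg (1995), B-H for short. This ignores any sparsity of the two mean vectors. To use it, Liu (2014) pairs $T_i$ with a statistic $S_i$ that measures the overall size of the two means. His US procedure splits the hypotheses according to whether $|S_i|$ reaches a data-driven level, and applies the B-H method to each part. Auxiliary statistics of this kind were later used in other procedures by Cai, Sun and Wang (2019), Xia, Cai and Sun (2020) and Ma, Xia and Li (2022).

The main result of Liu (2014), his Theorem 3.1, is that this double use of the data preserves FDP and FDR control. The difficulty is that $S_i$ and $T_i$ are only asymptotically uncorrelated, while the procedure looks at events of probability as small as $1/m$. The only proof we know is the original one, which has three layers. The first consists of three lemmas, with proofs deferred to a supplement, that give relative approximations for the marginal tails, the joint tails and the number of true nulls in each family. The second is a two-sided uniform ratio limit for the null counts, obtained through an integral criterion from the proof of Lemma 6.3 in Liu (2013). The third is a case analysis according to whether each family has many or few expected false rejections.

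In this paper we prove the theorem from first principles. All that is needed from the statistics is the one-sided inequality
\begin{equation}\label{key}
\pr(i\in\cB,\ p_i\leq u)\leq(1+o(1))\,u\,\pr(i\in\cB)+O(1/m)
\end{equation}
for a true null $i$ and a screened family $\cB$. Chebyshev's inequality along a geometric sequence turns (\ref{key}) into a single linear bound on the number of false rejections, valid whether there are many or few. To prove (\ref{key}), we replace the indicator of a set $A$ by $e^{-L\,{\rm dist}(x,A)}$. After a slight smoothing, the derivatives of this function are bounded by a multiple of the function itself, so Taylor's formula yields relative errors directly. The same replacement absorbs the effect of estimating the variances.

The tools have well-known sources. The replacement method is due to Lindeberg (1922). Arguments of this type were applied to Cram\'er-type deviations by Bentkus (1987) and Kuchibhotla, Mukherjee and Banerjee (2018), and to moderate deviation principles by Eichelsbacher and L\"owe (2017). A different route to relative errors, through high-dimensional central limit theorems, is given by Chernozhukov and Chetverikov (2026). Exponentials of distance functions are standard test functions in large deviation theory (Dupuis and Ellis, 1997). For independent p-values, linear bounds on null counts appear in Katsevich and Ramdas (2020), and geometric grids are used for FDP bounds by Meah, Blanchard and Roquain (2023). From Liu's proof we keep the second-moment treatment of dependence and the union bound over screening levels. None of the results of these papers is assumed below.

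Section 2 recalls the procedure, and Section 3 states the theorem. Section 4 comments on its scope. Section 5 contains the whole proof. We write $C$ for positive constants that may change from line to line, $I\{\cdot\}$ for an indicator, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set. Limits are taken as $m\to\infty$.

\section{The uncorrelated screening procedure}

For $j=1,2$, let $(X_{k,1,j},\ldots,X_{k,m,j})$, $1\leq k\leq n_j$, be i.i.d.\ copies of a vector $(X_{1,j},\ldots,X_{m,j})$, the two samples being independent. The variable $X_{i,j}$ has mean $\mu_{i,j}$ and variance $\sigma_{i,j}^2>0$. Its sample mean and unbiased sample variance are $\bar X_{i,j}$ and $\hat\sigma^2_{i,j}$. Put $n=\min(n_1,n_2)$, $\cH_0=\{i:\mu_{i,1}=\mu_{i,2}\}$ and $m_0=|\cH_0|$. The procedure has two versions, which differ in how they estimate $w_{i,j}=n_j/\sigma^2_{i,j}$.

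\emph{Case I ($\sigma^2_{i,1}=\sigma^2_{i,2}$ for all $i$).} Take $\hat w_{i,j}=n_j/\hat\sigma^2_{i,pool}$, where
\[
\hat\sigma^2_{i,pool}=\frac{(n_1-1)\hat\sigma^2_{i,1}+(n_2-1)\hat\sigma^2_{i,2}}{n_1+n_2-2}.
\]

\emph{Case II (general variances).} Take $\hat w_{i,j}=n_j/\hat\sigma^2_{i,j}$.

In both cases Liu's test and screening statistics can be written as
\begin{equation}\label{TS}
T_i=\frac{\bar X_{i,1}-\bar X_{i,2}}{\sqrt{1/\hat w_{i,1}+1/\hat w_{i,2}}},\qquad
S_i=\frac{\hat w_{i,1}\bar X_{i,1}+\hat w_{i,2}\bar X_{i,2}}{\sqrt{\hat w_{i,1}+\hat w_{i,2}}}.
\end{equation}
We set both to zero if a variance estimate in use vanishes. Let $\Psi$ be the Student distribution function with $n_1+n_2-2$ degrees of freedom, $G(t)=2-2\Psi(t)$ and $p_i=G(|T_i|)$.

Fix $0<\alpha<1$ and a positive integer $N$, and let
\[
\Lambda=\{(l/N)\sqrt{\log m}:\ l=0,1,\ldots,4N\}.
\]
Each $\lambda\in\Lambda$ defines two \emph{families}, $\{i:|S_i|\geq\lambda\}$ and $\{i:|S_i|<\lambda\}$. Within a family $\cB$, the B-H method rejects $H_{i0}$ when $|T_i|\geq\hat t_{\cB}$, where
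\[
\hat t_{\cB}=\inf\big\{t\geq0:\ |\cB|\,G(t)\leq\alpha\max(1,R_{\cB}(t))\big\},\qquad
R_{\cB}(t)=\sum_{i\in\cB}I\{|T_i|\geq t\}.
\]
Since $G$ is continuous and $R_{\cB}$ is nonincreasing,
\begin{equation}\label{bh}
|\cB|\,G(\hat t_{\cB})\leq\alpha R_{\cB}(\hat t_{\cB})+1.
\end{equation}
Let $\cR_\lambda$ be the set of indices rejected in the two families, and let $\cR_{0,\lambda}=\cR_\lambda\cap\cH_0$. The US procedure reports $\cR_{\hat\lambda}$, where $\hat\lambda$ is the largest maximizer of $|\cR_\lambda|$ over $\Lambda$. Its error measures are
\[
FDP=\frac{|\cR_{0,\hat\lambda}|}{\max(1,|\cR_{\hat\lambda}|)},\qquad FDR=\ep[FDP].
\]

\section{Theoretical results}

We label the conditions to match Liu (2014), whose theorem assumes conditions called (C2) and (C3).

\medskip
\noindent{\bf (C2$'$).} There are $t_0,K_1>0$ with $\ep\exp(t_0|X_{i,j}-\mu_{i,j}|/\sigma_{i,j})\leq K_1$ for all $i$ and $j$. Moreover, $\log m=o(n^{1/3})$.

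\medskip
\noindent{\bf (C3).} There is $K>0$ such that, for each $i\in\cH_0$, the pair $(X_{i,1},X_{i,2})$ is independent of $\{(X_{l,1},X_{l,2}):l\in\mathcal M_i\}$ for some $\mathcal M_i\subset\cH_0$ with $|\mathcal M_i|\geq m_0-K$.

\medskip
Liu's (C2) has the same moment bound. It also requires $n\geq c(\log m)^\zeta$ for some $c>0$ and $\zeta>5$, and that $n_1/n_2$ and $\sigma^2_{i,1}/\sigma^2_{i,2}$ stay away from $0$ and $\infty$. Hence (C2) implies (C2$'$).

\begin{theorem}\label{main}
Let (C2$\,'$) and (C3) hold, in Case I or Case II, and let $\varepsilon>0$.

(i). There is a constant $C_\varepsilon$ such that, for all large $m$ and all $x>0$,
\[
\pr\Big(\max_{\lambda\in\Lambda}\big\{|\cR_{0,\lambda}|-(\alpha+\varepsilon)|\cR_\lambda|\big\}>x\Big)\leq\frac{C_\varepsilon}{x}.
\]

(ii). If $|\cR_{\hat\lambda}|\to\infty$ in probability, then
\[
\pr(FDP\leq\alpha+\varepsilon)\to1\qquad\mbox{and}\qquad\limsup_{m\to\infty}FDR\leq\alpha.
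\]
\end{theorem}

Part (ii) is Theorem 3.1 of Liu (2014), with (C2) relaxed to (C2$'$). Part (i) assumes nothing about the number of rejections. It says that the false rejections exceed a fraction $\alpha+\varepsilon$ of all rejections by at most $O_{\pr}(1)$.

\section{Discussion}

Part (i) holds simultaneously over $\Lambda$, so part (ii) is true for any rule that selects $\hat\lambda$ from $\Lambda$. The Student distribution enters only through the continuity and strict monotonicity of $G$ and the bound $G\geq2-2\Phi$. The theorem therefore covers normal calibration as well.

The range $\log m=o(n^{1/3})$ is the one in which Liu and Shao (2014) establish FDR control for the ordinary B-H method with one-sample $t$ statistics. They show that control can fail beyond it for skewed populations. We do not prove a corresponding negative result for the US procedure. Nor do we revisit the power comparisons in Theorems 3.2--3.4 of Liu (2014).

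\section{Proof of main results}

Cases I and II are treated together, and $m$ is taken large throughout. We first deduce the theorem from (\ref{key}), which is Lemma \ref{screen} below. We then state and prove the lemmas.

\subsection{Proof of Theorem \ref{main}}

Define $q>1$ by $q^4\alpha=\alpha+\varepsilon$. In this proof constants may depend on $q$. Fix one of the $8N+2$ families $\cB$ and put
\[
V(u)=\sum_{i\in\cH_0}I\{i\in\cB,\ p_i\leq u\}\quad(u\geq0),\qquad\nu=\ep V(1).
\]
We claim that for every $b$ above a fixed constant, with probability at least $1-C/b$,
\begin{equation}\label{line}
V(u)\leq q^4(u|\cB|+b)\qquad\mbox{for all }0\leq u\leq1.
\end{equation}
We may assume $\nu>0$. The $i$th indicator in $V(u)$ depends only on the data for feature $i$. By (C3) it is correlated with at most $K$ of the indicators, and each such covariance is at most its mean. Hence
\[
\Var\,V(u)\leq K\,\ep V(u).
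\]
Summing (\ref{key}) over $\cH_0$ gives $\ep V(u)\leq(1+o(1))\nu u+C$, and this is trivially true for $u>1$ too. So $\ep V(y/\nu)\leq qy$ for all $y\geq b$, and by Chebyshev's inequality
\[
\pr\big(V(y/\nu)>q^2y\big)\leq C/y.
\]
Sum this over $y=b,bq,bq^2,\ldots$, and round $\nu u$ up to the nearest such $y$. As $V$ is nondecreasing, we get, with probability at least $1-C/b$,
\[
V(u)\leq q^3\max(b,\nu u)\qquad\mbox{for all }u\geq0.
\]
Also $\nu\leq\max(b,qV(1))$ with probability at least $1-C/b$, because for $\nu>b$ Chebyshev's inequality gives $\pr(V(1)<\nu/q)\leq C/\nu$. Since $V(1)\leq|\cB|$, the claim follows.

The number of false rejections in $\cB$ is $V(G(\hat t_{\cB}))$. By (\ref{line}) and (\ref{bh}) it is at most $q^4(\alpha R_{\cB}(\hat t_{\cB})+1+b)$. Add these bounds for the two families at each level. By a union bound, with probability at least $1-C/b$,
\[
|\cR_{0,\lambda}|\leq(\alpha+\varepsilon)|\cR_\lambda|+2q^4(1+b)\qquad\mbox{for all }\lambda\in\Lambda.
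\]
This proves (i) for $x$ above a fixed constant, and smaller $x$ are covered by enlarging $C_\varepsilon$. By (i), for every $k\geq1$,
\[
\pr(FDP>\alpha+2\varepsilon)\leq\pr(|\cR_{\hat\lambda}|\leq k)+C_\varepsilon/(\varepsilon k).
\]
Let $m\to\infty$ and then $k\to\infty$. Since $\varepsilon$ is arbitrary and $FDP\leq1$, (ii) follows. \qed

\medskip
The lemmas concern one index $i\in\cH_0$, which we mostly suppress. They assume only (C2$'$), and all estimates are uniform in $i$. Put
\[
\xi_{k,j}=\frac{X_{k,i,j}-\mu_{i,j}}{\sigma_{i,j}},\qquad
U_j=\frac1{\sqrt{n_j}}\sum_{k=1}^{n_j}\xi_{k,j},\qquad
\tau=\sqrt{2\log m}=o(n^{1/6}).
\]
Let $U=(U_1,U_2)$, and let $Z=(Z_1,Z_2)$ be standard normal in $\mathbb R^2$. Let $\cF_L$ be the class of functions $f:\mathbb R^2\to(0,\infty)$ such that
\[
f(x+y)\leq e^{L|y|}f(x)\qquad\mbox{for all }x,y.
\]
This class is closed under sums, mixtures, translations and rotations. The product of two of its members lies in $\cF_{2L}$.

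\begin{lemma}\label{swap}
If $L=o(n^{1/6})$, then $\ep f(U)=(1+o(1))\,\ep f(Z)$ uniformly in $f\in\cF_L$.
\end{lemma}

\begin{lemma}\label{good}
There is an event $\Omega$ with $\pr(\Omega^c)=O(1/m)$ on which $|U_j|\leq\tau$ and $|\hat w_j/w_j-1|\leq Cn^{-1/3}$ for $j=1,2$.
\end{lemma}

\begin{lemma}\label{screen}
Inequality (\ref{key}) holds uniformly in $i\in\cH_0$, $0\leq u\leq1$ and the family $\cB$.
\end{lemma}

\subsection{Proof of Lemma \ref{swap}}

Put $r=n^{-1/6}$ and $\eta=Lr\to0$. Fix a smooth probability density $\kappa$ supported in the unit disc, and let $F(x)=\int f(x-ry)\kappa(y)\,dy$. Then $F\in\cF_L$ and $e^{-\eta}\leq F/f\leq e^\eta$, so it suffices to treat $F$. For any third-order partial derivative $D$ we have $\int D\kappa=0$, and hence
\[
|DF(x)|=r^{-3}\Big|\int\{f(x-ry)-f(x)\}D\kappa(y)\,dy\Big|\leq C\eta\sqrt n\,F(x).
\]

The vector $U$ is the sum of the independent vectors $\xi_{k,j}e_j/\sqrt{n_j}$, where $e_1,e_2$ is the standard basis. Let $Y$ be one of them, and let $Y'$ be the same vector with an independent $N(0,1)$ variable in place of $\xi_{k,j}$. The first two moments of $Y$ and $Y'$ agree, so Taylor's formula gives, for every $x$,
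\begin{align*}
|\ep F(x+Y)-\ep F(x+Y')|
&\leq C\eta\sqrt n\,F(x)\,\ep\big(|Y|^3e^{L|Y|}+|Y'|^3e^{L|Y'|}\big)\\
&\leq C\eta\,n_j^{-1}F(x).
\end{align*}
The last step uses (C2$'$), $L/\sqrt{n_j}\to0$ and $n\leq n_j$. Moreover, $\ep F(x+Y')\geq F(x)\,\ep e^{-L|Y'|}\geq F(x)/2$. Therefore
\[
\ep F(x+Y)=\big(1+O(\eta/n_j)\big)\,\ep F(x+Y')\qquad\mbox{uniformly in }x.
\]
Replace the summands of $U$ one at a time, each time conditioning on the sum $x$ of the others. This turns $U$ into a copy of $Z$, and changes the expectation by a factor $\prod_{j=1}^2(1+O(\eta/n_j))^{n_j}=1+O(\eta)$. \qed

\subsection{Proof of Lemma \ref{good}}

By Markov's inequality and Lemma \ref{swap} with $f(x)=e^{\pm\tau x_j}$,
\[
\pr(\pm U_j>\tau)\leq e^{-\tau^2}\ep e^{\pm\tau U_j}=(1+o(1))/m.
\]
For the variances we truncate. Fix $j$, write $\xi_k=\xi_{k,j}$, and put $M=n_j^{1/3}$ and $Q_k=\min(\xi_k^2,M|\xi_k|)$. Then $|\ep Q_k-1|\leq\ep|\xi_k|^3/M$. For $s=\pm t_0/(2M)$ we have $|sQ_k|\leq t_0|\xi_k|/2$, so the bound $e^y\leq1+y+y^2e^{|y|}$ gives
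\[
\ep e^{sQ_k}\leq1+s\,\ep Q_k+s^2\,\ep\big(\xi_k^4e^{t_0|\xi_k|/2}\big)\leq e^{s+C/M^2}.
\]
Thus $\ep\exp\{s\sum_k(Q_k-1)\}\leq e^{CM}$. By Markov's inequality, $|\sum_k(Q_k-1)|\leq CM^2$ except with probability $2e^{-M}$. Also $Q_k=\xi_k^2$ for all $k$, except with probability at most $K_1M^3e^{-t_0M}$. Both probabilities are $O(1/m)$, since $M/\log m\to\infty$. Outside all these exceptional events,
\[
\frac{\hat\sigma_j^2}{\sigma_j^2}=\frac{\sum_k\xi_k^2-U_j^2}{n_j-1}=1+O(n^{-1/3}).
\]
In Case I the same bound holds for the pooled variance, which is a weighted average of $\hat\sigma_1^2$ and $\hat\sigma_2^2$. \qed

\subsection{Proof of Lemma \ref{screen}}

There is nothing to prove if $u=0$ or if $\cB$ is the empty family $\{i:|S_i|<0\}$. Otherwise write $u=G(t)$ with $t\geq0$, let $\lambda$ be the level of $\cB$, and put
\[
I_1=I\{|T_i|\geq t\},\qquad I_2=I\{i\in\cB\}.
\]
Choose $L$ with $\tau=o(L)$ and $L=o(n^{1/6})$.

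\medskip
\emph{Step 1: replacing the indicators.} Substitute $\bar X_j=\mu+U_j/\sqrt{w_j}$ in (\ref{TS}), where $\mu$ is the common mean. Then $T_i$ is linear and $S_i$ is affine in $U$, with coefficients depending on $\hat w_1,\hat w_2$. With $w_j$ in place of $\hat w_j$, they would equal $W_1$ and $W_2+h$, where
\[
W_1=\frac{\sqrt{w_2}\,U_1-\sqrt{w_1}\,U_2}{\sqrt{w_1+w_2}},\quad
W_2=\frac{\sqrt{w_1}\,U_1+\sqrt{w_2}\,U_2}{\sqrt{w_1+w_2}},\quad
h=\mu\sqrt{w_1+w_2}.
\]
Note that $W=(W_1,W_2)$ is a rotation of $U$. On $\Omega$, passing from $w_j$ to $\hat w_j$ multiplies $h$ and each of the four coefficients by $1+O(n^{-1/3})$. So on $\Omega$,
\begin{equation}\label{err}
|T_i-W_1|\leq Cn^{-1/3}\tau,\qquad|S_i-W_2-h|\leq Cn^{-1/3}(\tau+|h|).
\end{equation}

Let $A_1=\{x:|x|\geq t\}$. Let $A_2$ be $\{x:|x+h|\geq\lambda\}$ or $\{x:|x+h|<\lambda\}$, according to the type of $\cB$. Call $\pm t$ the endpoints of $A_1$ and $-h\pm\lambda$ the endpoints of $A_2$, even if they coincide. Let $d_j$ be the distance from $W_j$ to the nearer endpoint of $A_j$. On $\Omega$ we have $|h|\leq|W_2|+\lambda+d_2\leq C\tau+d_2$, so the $j$th error in (\ref{err}) is at most $Cn^{-1/3}(\tau+d_j)$. Since $n^{-1/3}\tau=o(1/L)$, this is less than $d_j$ when $d_j\geq1/L$. Hence on $\Omega$,
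\[
I_j=I\{W_j\in A_j\}\qquad\mbox{unless }d_j<1/L.
\]
With $a$ running over the endpoints of $A_j$, define
\[
f_j(x)=e^{-L\,{\rm dist}(x,A_j)},\qquad g_j(x)=\sum_ae^{1-L|x-a|}.
\]
Then $0\leq f_j(x)-I\{x\in A_j\}\leq g_j(x)$ for all $x$, and $g_j(W_j)\geq1$ when $d_j<1/L$. Therefore
\begin{equation}\label{sand}
|I_j-f_j(W_j)|\leq g_j(W_j)\qquad\mbox{on }\Omega.
\end{equation}

\emph{Step 2: Gaussian expectations.} Let $\pi_j=\pr(Z_j\in A_j)$, and let $a$ be an endpoint of $A_j$. If $a>\tau$, then
\[
\ep e^{-L|Z_j-a|}\leq\ep e^{\tau(Z_j-a)}\leq e^{-\tau^2/2}=1/m,
\]
and the case $a<-\tau$ is symmetric. Suppose that $|a|\leq\tau$. Nonzero levels $\lambda$ are at least $\sqrt{\log m}/N$, so $A_j$ contains an interval of length $1/\tau$ adjacent to $a$. On this interval $\phi\geq e^{-2}\phi(a)$, whence $\phi(a)\leq e^2\tau\pi_j$. Using $\phi(a+y)\leq\phi(a)e^{\tau|y|}$, we get
\[
\ep e^{-L|Z_j-a|}\leq\frac{2\phi(a)}{L-\tau}\leq\frac{2e^2\tau}{L-\tau}\,\pi_j=o(\pi_j).
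\]
It follows that
\begin{equation}\label{gauss}
0\leq\ep f_j(Z_j)-\pi_j\leq\ep g_j(Z_j)\leq o(\pi_j)+O(1/m).
\end{equation}

\emph{Step 3: comparison.} The functions $f_2(x_2)$, $g_2(x_2)$ and $\prod_{j=1}^2(f_j+g_j)(x_j)$ belong to $\cF_{2L}$. By rotation invariance, Lemma \ref{swap} holds with $W$ in place of $U$. So (\ref{sand}), (\ref{gauss}) and the independence of $Z_1$ and $Z_2$ give
\begin{align*}
\ep I_1I_2&\leq\ep\prod_{j=1}^2(f_j+g_j)(W_j)+\pr(\Omega^c)\leq(1+o(1))\pi_1\pi_2+O(1/m),\\
\ep I_2&\geq\ep f_2(W_2)-\ep g_2(W_2)-\pr(\Omega^c)\geq(1-o(1))\pi_2-O(1/m).
\end{align*}
Together they yield $\ep I_1I_2\leq(1+o(1))\pi_1\ep I_2+O(1/m)$.

It remains to check that $\pi_1\leq u$. A Student variable has the form $Z_1/\chi$, where $\chi>0$ is independent of $Z_1$ and $\ep\chi\leq(\ep\chi^2)^{1/2}=1$. The function $2-2\Phi$ is convex and decreasing on $[0,\infty)$, so by Jensen's inequality
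\[
u=\ep\{2-2\Phi(t\chi)\}\geq2-2\Phi(t)=\pi_1.
\]
This proves (\ref{key}). \qed

\end{document}
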